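\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,bm}

\newcommand{\vb}{\mathbf{b}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\Binf}{\mathcal{B}_\infty}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Perfect Separation in Bounded Similarity Matching\\
Using the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded Similarity Matching (BSM) recovers bounded sources from whitened
mixtures without being told their bounds. We give a short proof of its
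separation theorem, due to Erdogan and Pehlevan. The diagonal of the matching
constraint shows that an optimum sends corners of the cube to corners. Two
subtractions and the pigeonhole principle then identify the sources. The
argument needs no matrix factorization and uses only $d+1$ of the $2^d$
corners. The original statement requires one correction: the cost must be the
sum of the weights, which is the quantity that the original proof bounds. With
the printed cost, the sum of squared weights, we show that the statement is
false in general, and true when the bounds are comparable.
\end{abstract}

\noindent\textbf{Index Terms:} Bounded Similarity Matching, Blind Source
Separation, Identifiability, Hypercube Embedding.

\section{Introduction}
\label{sec:intro}

Sources that stay in a box can be separated by finding the orientation of that
box. This is the principle of Bounded Component Analysis
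\cite{cruces,erdogan13}. Erdogan and Pehlevan \cite{ep} combined it with
similarity matching \cite{pc15,pmc17} to obtain BSM, an optimization problem
for blind bounded source separation (BBSS) that leads to a neural network with
local learning rules. Their main theorem says that the global optima of BSM
return the sources up to order and sign, provided that the samples include
every corner of the box.

The only earlier proof that we know is the one in \cite{ep}. It first obtains
an orthogonal matrix relating sources to rescaled outputs, citing the spectral
solution of similarity matching \cite[Theorem~1]{pc15}. It then writes the peak
of each output as an $\ell_1$-norm, compares this with an $\ell_2$-norm, sums
using orthogonality, and examines the case of equality. Later work on weighted
similarity matching \cite{bpe} uses a different, logarithmic cost. It also
begins by recovering a linear map, and then appeals to identifiability results
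for determinant maximization \cite{tatli}.

We make two contributions. The first is a proof that uses none of those steps.
It never introduces a separating matrix, and works directly with single entries
of the constraint. It also weakens the hypothesis to one corner and its $d$
neighbors. The ingredients are classical. Our one inequality says that a box
inside another box cannot have the longer diagonal, and recording the
coordinates that flip along an edge is a standard device for hypercube
embeddings \cite{djokovic,dl}. The second contribution is a correction to the
exponent in the cost of \cite{ep}, with an example showing that a correction is
unavoidable.

\section{BBSS Setting}
\label{sec:setting}

We take the model of \cite{ep} after whitening and mean removal:
\begin{itemize}
\item The $d$ standardized sources $\bar{\vs}_t$ are uncorrelated, with zero
mean and unit variance. They obey $|\bar s_t^{(j)}|\le b_j$ for unknown
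positive bounds $b_1,\ldots,b_d$.

\item The scaled sources $\tilde s_t^{(j)}=\bar s_t^{(j)}/b_j$ form vectors
$\tilde{\vs}_t$ in the cube $\Binf=[-1,1]^d$. Its \emph{corners} are the points
of $\{-1,1\}^d$. Two corners are \emph{neighbors} if they differ in exactly one
coordinate.

\item The observations are $\vx_t=\bTheta\bar{\vs}_t$, for an unknown real
orthogonal matrix $\bTheta$.
\end{itemize}
For a finite batch of samples, $\vX$, $\bar{\vS}$, $\tilde{\vS}$ and $\vY$ are
the matrices whose columns are $\vx_t$, $\bar{\vs}_t$, $\tilde{\vs}_t$ and the
outputs $\vy_t\in\mathbb{R}^d$.

\section{BSM: The Cost and the Separation Theorem}
\label{sec:bsm}

For $p\in\{1,2\}$, consider the problem
\begin{align*}
\underset{\vY,\,\vD}{\text{minimize}}\quad & \sum_{i=1}^d D_{ii}^{\,p}
  \tag{$\mathit{BSM}_p$}\\
\text{subject to}\quad & \vX^\top\vX=\vY^\top\vD\vY,\\
& -\mathbf{1}\le\vY\le\mathbf{1},\\
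& \vD=\operatorname{diag}(D_{11},\ldots,D_{dd}),\quad D_{ii}>0 .
\end{align*}
Call $(\vY,\vD)$ a \emph{perfect separator} if there are a permutation $J$ of
$\{1,\ldots,d\}$ and signs $\lambda_i=\pm1$ such that
\begin{equation}
\label{eq:perfect}
y_t^{(i)}=\lambda_i\,\tilde s_t^{(J_i)},\qquad D_{ii}=b_{J_i}^2
\qquad\text{for all } i \text{ and } t.
\end{equation}
With the corresponding sign and permutation matrices, this gives
$\vY=\bLam\vP\tilde{\vS}=\vD^{-1/2}\bLam\vP\bar{\vS}$. This is the conclusion
of \cite[Theorem~1]{ep}, with $\vD^{-1/2}$ placed on the left because the
weights are indexed by outputs.

The problem printed in \cite{ep} is $\mathit{BSM}_2$, but the problem analyzed
there is $\mathit{BSM}_1$. The factor $\vD^{1/2}$ in equation (19) of that
paper becomes $D_{ii}$ in its equation (20). As a result, the sum that its
equations (22)--(24) bound below by $\sum_j b_j^2$ is really $\sum_i D_{ii}$.
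For $\mathit{BSM}_2$ the statement is false, as Section~\ref{sec:example}
shows. We therefore prove it for $\mathit{BSM}_1$, in every dimension and for
arbitrary bounds. Keeping the printed cost and writing $\vD^2$ in the
constraint would give the same problem with the weights renamed.

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that $\{\tilde{\vs}_t\}$
contains a corner of $\Binf$ and its $d$ neighbors, as it does when it contains
all corners. Then the global optima of $\mathit{BSM}_1$ are exactly the perfect
separators.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

\section{BSM with Squared Weights}
\label{sec:squared}

This section concerns the cost as printed in \cite{ep}. The proof of
Theorem~\ref{thm:main} does not depend on it.

\subsection{A Numerical Counterexample}
\label{sec:example}

Take two independent sources. The first equals $7$ and $-7$ with probability
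$1/98$ each, and is $0$ otherwise. The second is a fair random sign. Both have
zero mean and unit variance, and $(b_1,b_2)=(7,1)$. For any batch containing
the four corners, set
\[
\vY=\frac18\begin{bmatrix}1&1\\1&-1\end{bmatrix}\bar{\vS},
\qquad \vD=32\,\vI .
\]
Then $|y_t^{(i)}|\le(7+1)/8=1$ and
$\vY^\top\vD\vY=\bar{\vS}^\top\bar{\vS}=\vX^\top\vX$, so this pair is feasible.
Its $\mathit{BSM}_2$ cost is $2\cdot32^2=2048$, whereas every perfect separator
costs $7^4+1=2402$.

Global optima do exist. If zero weights are allowed, the feasible pairs of cost
at most $2048$ form a compact set, and none of them has a zero weight because
$\vX^\top\vX$ has rank two. Hence $\mathit{BSM}_2$ has global optima, and none
is a perfect separator.

\subsection{Comparable Bounds}

The failure requires very unequal bounds. Let $\rho=\max_j b_j/\min_j b_j$.

\begin{proposition}
\label{prop:squared}
If $\{\tilde{\vs}_t\}$ contains all corners of $\Binf$ and $\rho<2+\sqrt3$,
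then the global optima of $\mathit{BSM}_2$ are exactly the perfect separators.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:squared}.
\end{proof}

The uniform sources in the first experiment of \cite{ep} all have $b_j=\sqrt3$,
so they meet the condition on $\rho$. We do not claim that $2+\sqrt3$ is the
best constant.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{ap:main}

Since $\bTheta$ preserves inner products, entry $(t,u)$ of the matching
constraint reads
\begin{equation}
\label{eq:entry}
\sum_{j} b_j^2\,\tilde s_t^{(j)}\tilde s_u^{(j)}
=\sum_{i} D_{ii}\,y_t^{(i)}y_u^{(i)} .
\end{equation}
Thus perfect separators are feasible, with cost $\sum_j b_j^2$. For any
feasible pair and any corner $\tilde{\vs}_t$, taking $u=t$ gives
\[
\sum_j b_j^2=\sum_i D_{ii}\,\bigl(y_t^{(i)}\bigr)^2\le\sum_i D_{ii}.
\]
So perfect separators are optimal, and every optimum attains equality here. As
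the weights are positive, at an optimum \emph{$\vy_t$ is a corner whenever
$\tilde{\vs}_t$ is}.

Fix an optimum. Number the samples so that $\tilde{\vs}_0$ is the given corner
and $\tilde{\vs}_j$ is its neighbor in coordinate $j$, for $j=1,\ldots,d$.
Changing the sign of a source or of an output affects neither \eqref{eq:entry}
nor the claim, so assume $\tilde{\vs}_0=\vy_0=\mathbf{1}$. Let
\[
A_j=\{\,i: y_j^{(i)}=-1\,\}
\]
be the set of outputs that flip when source $j$ flips. Subtract the case $u=j$
of \eqref{eq:entry} from the case $u=0$, and halve:
\begin{equation}
\label{eq:once}
b_j^2\,\tilde s_t^{(j)}=\sum_{i\in A_j}D_{ii}\,y_t^{(i)}
\qquad\text{for every sample } t.
\end{equation}
Subtract the case $t=k$ of \eqref{eq:once} from the case $t=0$, and halve:
\[
\sum_{i\in A_j\cap A_k}D_{ii}=
\begin{cases} b_j^2, & k=j,\\ 0, & k\ne j,\end{cases}
\qquad 1\le j,k\le d .
\]
Hence $A_1,\ldots,A_d$ are $d$ nonempty, pairwise disjoint subsets of
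$\{1,\ldots,d\}$. By the pigeonhole principle they are its $d$ singletons. If
$A_j=\{i\}$, the last display gives $D_{ii}=b_j^2$, and then \eqref{eq:once}
gives $y_t^{(i)}=\tilde s_t^{(j)}$ for every $t$. This is \eqref{eq:perfect}.
\qed

\section{Proof of Proposition \ref{prop:squared}}
\label{ap:squared}

Here we follow the route of \cite{ep}, restoring the square root and replacing
the norm comparison by a quartic one. Let $(\vY,\vD)$ be feasible. The corners
span $\mathbb{R}^d$, so $\bar{\vS}\vC=\vI$ for some matrix $\vC$. Put
$\vG=\vD^{1/2}\vY\vC$. Multiplying $\bar{\vS}^\top\bar{\vS}=\vY^\top\vD\vY$ by
$\vC^\top$ on the left gives $\bar{\vS}=\vG^\top\vD^{1/2}\vY$. Multiplying this
by $\vC$ on the right gives $\vI=\vG^\top\vG$. Therefore $\vG$ is orthogonal
and $\vD^{1/2}\vY=\vG\bar{\vS}$.

Fix $i$ and write $a_j=|G_{ij}|\,b_j$. A corner whose signs match row $i$ of
$\vG$ shows that $D_{ii}^{1/2}\ge\sum_j a_j$. Expand the fourth power, drop the
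terms with three or more distinct indices, and use
$4a_j^3a_k+4a_ja_k^3\ge8a_j^2a_k^2$. This gives the first line of
\begin{align*}
D_{ii}^2
&\ge\sum_j a_j^4+14\sum_{j<k}a_j^2a_k^2\\
&\ge\sum_j a_j^4+\sum_{j<k}
  \Bigl(\frac{b_j^2}{b_k^2}+\frac{b_k^2}{b_j^2}\Bigr)a_j^2a_k^2\\
&=\Bigl(\sum_j a_j^2/b_j^2\Bigr)\Bigl(\sum_j a_j^2b_j^2\Bigr)
 =\sum_j G_{ij}^2\,b_j^4 .
\end{align*}
The second line holds because $1\le\rho<2+\sqrt3$ implies
$\rho^2+\rho^{-2}<14$. That inequality is strict if row $i$ of $\vG$ has two or
more nonzero entries. The last equality holds because this row has unit length.

The columns of $\vG$ also have unit length, so summing over $i$ gives
$\sum_i D_{ii}^2\ge\sum_j b_j^4$. Perfect separators attain this value. At any
optimum, then, equality holds throughout for every $i$. Each row of $\vG$ has a
single nonzero entry, so $\vG=\bLam\vP$ is a signed permutation matrix. With
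$J$ its permutation, we get $D_{ii}=b_{J_i}^2$ and
$\vY=\vD^{-1/2}\bLam\vP\bar{\vS}=\bLam\vP\tilde{\vS}$.
\qed

\begin{thebibliography}{9}

\bibitem{cruces}
S.~Cruces, ``Bounded component analysis of linear mixtures: A criterion of
minimum convex perimeter,'' \emph{IEEE Transactions on Signal Processing},
vol.~58, no.~4, pp.~2141--2154, 2010.

\bibitem{erdogan13}
A.~T. Erdogan, ``A class of bounded component analysis algorithms for the
separation of both independent and dependent sources,'' \emph{IEEE Transactions
on Signal Processing}, vol.~61, no.~22, pp.~5730--5743, 2013.

\bibitem{ep}
A.~T. Erdogan and C.~Pehlevan, ``Blind bounded source separation using neural
networks with local learning rules,'' in \emph{Proc. IEEE ICASSP}, 2020.
Equation numbers refer to arXiv:2004.05479.

\bibitem{pc15}
C.~Pehlevan and D.~B. Chklovskii, ``A normative theory of adaptive
dimensionality reduction in neural networks,'' in \emph{Advances in Neural
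Information Processing Systems}, 2015, arXiv:1511.09426.

\bibitem{pmc17}
C.~Pehlevan, S.~Mohan, and D.~B. Chklovskii, ``Blind nonnegative source
separation using biological neural networks,'' \emph{Neural Computation},
vol.~29, no.~11, pp.~2925--2954, 2017.

\bibitem{bpe}
B.~Bozkurt, C.~Pehlevan, and A.~T. Erdogan, ``Biologically-plausible
determinant maximization neural networks for blind separation of correlated
sources,'' in \emph{Advances in Neural Information Processing Systems}, 2022,
arXiv:2209.12894.

\bibitem{tatli}
G.~Tatli and A.~T. Erdogan, ``Polytopic matrix factorization: Determinant
maximization based criterion and identifiability,'' \emph{IEEE Transactions on
Signal Processing}, vol.~69, 2021, arXiv:2202.09638.

\bibitem{djokovic}
D.~\v{Z}. Djokovi\'c, ``Distance-preserving subgraphs of hypercubes,''
\emph{Journal of Combinatorial Theory, Series B}, vol.~14, pp.~263--267, 1973.

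\bibitem{dl}
M.~Deza and M.~Laurent, ``$\ell_1$-rigid graphs,'' \emph{Journal of Algebraic
Combinatorics}, vol.~3, no.~2, pp.~153--175, 1994.

\end{thebibliography}
\end{document}
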